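# Federated reinforcement learning for robot motion planning: closing the optimality gap at the optimal almost-sure rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a group of federated learners can approach the control policy with the best zero-shot generalization. The optimality-gap theorem of Yuan, Xu and Zhu bounds the limiting error of their FedGen algorithm by a quantity that does not vanish. Under the hypotheses of that theorem, we give an algorithm that converges almost surely to a globally optimal policy, with gap $O(\log\log n/n)$ after the learners have sampled $n$ environments in total. The optimum need not be unique, and other local minima may have costs arbitrarily close to it. With high probability, every change of the deployed policy lowers its true cost, and a dimension-free finite-time bound holds. Lower bounds show that the almost-sure rate is optimal and that the finite-time bound is optimal up to logarithmic factors.

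## 1 Introduction

A motion planning policy generalizes in the zero-shot sense if it performs well in new environments without retraining. Learning such a policy amounts to minimizing an expected cost $\eta(\theta)\in[0,1]$ over the policy parameter $\theta$. The function $\eta$ is non-convex and can only be sampled, and the samples may belong to several learners that do not share their trajectories.

Yuan, Xu and Zhu [1] proposed FedGen for this problem. Its learners run stochastic gradient descent from random initial points, and a Cloud circulates the best policy found. Their optimality-gap theorem [1, Theorem 3.7] states that the limit of each learner satisfies

$$\eta(\theta^{[i]}_\infty)-\eta_*\le \frac{L_\eta(q^{\max}+\epsilon_1)}{\alpha}+\epsilon_2+2\epsilon_3b_\gamma^{\max}$$

with probability at least

$$1-\frac{(\sigma^{\max})^2}{\epsilon_1^2}-2e^{-2\epsilon_2^2}-\frac1{\epsilon_3}-(1-\omega)^{|\mathcal V|}-\kappa(r^{\max}).$$

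Here $\eta_*=\min\eta$, $\mathcal V$ is the set of learners, and $\omega$ is the probability of starting near a global minimizer with positive definite Hessian. The probability bound is positive only if $\epsilon_2>0.58$. Hence the theorem cannot certify a small gap, however much data is collected.

Sharper results are known for a single basin. Stochastic gradient descent started near a regular minimizer stays there with high probability [2]. Under a local Polyak–Łojasiewicz condition, it attains the almost-sure rate $o(n^{-1+\epsilon})$ on the event that it stays [3]. These results do not decide which basin is globally optimal.

Global methods add an exploration step, for instance by running many local searches [4, 5]. The work closest to ours is that of Dippon and Fabian [6] and Dippon [7], who recover local asymptotic rates by guiding a local recursion with a consistent estimate of the global minimizer. Such an estimate is normally obtained by assuming that the minimizer is unique and well separated. The recent almost-sure results in [8, 9] also assume uniqueness. No such assumption is made in [1].

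Selecting among random starts is an infinite-armed bandit problem. To come within $\epsilon$ of the top $\omega$-fraction of arms with confidence $1-\delta$, order $\log(1/\delta)/(\omega\epsilon^2)$ samples are necessary [10]. In expectation this many suffice, up to a factor $\log(1/\omega)$ [11]. Comparing costs therefore resolves differences only down to $n^{-1/2}$. This is the obstacle to a rate near $1/n$: at every sample size, a slightly suboptimal basin or a degenerate global minimizer may look as good as a regular one.

**Contribution statement.** We develop an algorithm, FedGen+, that overcomes this obstacle. It refines one contender and discards it only when the data refute that it is converging quickly to a global minimizer with quadratic growth. Only finitely many contenders are discarded. Our contributions are:

- **(C1)** Under the hypotheses of [1, Theorem 3.7], the gap is almost surely $O(\log\log n/n)$. For twice differentiable costs, the leading constant depends only on the gradient noise and the curvature at the limit, which gives linear speedup in the number of learners (Theorem 3.2).
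- **(C2)** The same policy sequence improves monotonically and has gap $\tilde O(\sqrt{\log(1/\delta)/(\omega n)})$ in finite time, with probability $1-\delta$ (Theorem 3.1).
- **(C3)** Lower bounds match the first rate up to a universal constant and the second up to logarithmic factors (Theorem 3.3).

**Distinction statement.** To our knowledge, the rate in (C1) is new for global stochastic optimization without uniqueness or separation, even without the requirement of monotone improvement. Several components are borrowed. The tournament uses ideas from noisy knockout tournaments [12], median elimination [13] and Hyperband [14]. The robust mean is that of Nemirovski and Yudin, as presented in [15]. Newton steps with estimated Hessians are classical [16], as is keeping a hypothesis until it is refuted [17]. Testing a policy before deployment follows [18]. The lower bounds adapt the change of measure of [19] and the iterated-logarithm obstruction of [20, 21].

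*Notations.* We write $\|\cdot\|$ for the 2-norm and $\mathcal B(\theta,r)$ for the open ball. The letter $C$ denotes a sufficiently large universal constant, which may change between occurrences. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the problem and the sample path.

## 2 Problem Formulation

This section recalls the model of [1] and lists the assumptions.

### 2.1 Robot motion planning with zero-shot generalization

An environment $E$ specifies the disturbances, obstacles and goal of a robot. Let $t_E(x_{int};\pi_\theta)$ be the arrival time from state $x_{int}$ under policy $\pi_\theta$, $\theta\in\mathbb R^d$. It is infinite if the robot collides or never arrives. The pair $(E,x_{int})$ has an unknown distribution. Define

$$J_E\triangleq1-e^{-t_E},\qquad \eta(\theta)\triangleq\mathbb E[J_E(x_{int};\pi_\theta)],\qquad G(\theta)\triangleq\eta(\theta)-\eta_* .$$

By Markov's inequality, $\pi_\theta$ arrives safely with probability at least $1-\eta(\theta)$.

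**Assumption 2.1** *(Smoothness).* The gradient $\nabla\eta$ is $L$-Lipschitz. ∎

Call a global minimizer $\theta_*$ *$(\alpha,r)$-stable*, for $\alpha,r>0$, if

$$\langle\nabla\eta(\theta),\theta-\theta_*\rangle\ge\alpha\|\theta-\theta_*\|^2\quad\text{whenever }\|\theta-\theta_*\|\le r.\tag{1}$$

Let $\Theta_*$ be the set of global minimizers at which $\nabla\eta$ is differentiable and $\nabla^2\eta\succ0$. Initial points are drawn from a distribution $\mu$. Define

$$\omega(\alpha,R)\triangleq\mu\Big(\bigcup\big\{\mathcal B(\theta_*,r/2):\ \theta_*\text{ is }(\alpha,r)\text{-stable},\ r\ge R\big\}\Big).$$

**Assumption 2.2** *(Reachable regular minimizer).* For some $\alpha,r>0$, there is an $(\alpha,r)$-stable $\theta_*\in\Theta_*$ with $\mu(\mathcal B(\theta_*,r/2))>0$. ∎

The hypotheses of [1, Theorem 3.7] imply Assumption 2.2. There, (1) holds with $r=4\epsilon_0(\theta_*)+2\sqrt{\epsilon_0(\theta_*)}$, and the balls of radius $2\epsilon_0(\theta_*)<r/2$ have positive total measure. The points of $\Theta_*$ are isolated and hence countable, so one of these balls has positive measure.

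### 2.2 Federated reinforcement learning

A learner obtains an *observation* $(Y,Z)$ at $\theta$ by drawing a new environment and measuring the cost and its gradient. It may average over several initial states in that environment.

**Assumption 2.3** *(Observations).* Each observation uses new independent randomness, and its law depends only on $\theta$ and the learner. For some $\sigma>0$,

$$Y\in[0,1],\quad \mathbb EY=\eta(\theta),\quad \mathbb EZ=\nabla\eta(\theta),\quad \mathbb E\|Z-\nabla\eta(\theta)\|^2\le\sigma^2.\qquad∎$$

Learner $i\in\mathcal V$ can collect $n^{[i]}$ observations per iteration, and it exchanges messages with the Cloud once per iteration. The analysis in [1] likewise uses unbiased estimates that are independent across iterations. In its notation, $\sigma^2=\max_i n^{[i]}_{\mathcal E}(\sigma^{[i]})^2$.

Let $M\triangleq\sum_in^{[i]}$. Throughout, $n\triangleq Mk$ is the total sample budget of the first $k$ iterations. The objective is to produce deployed parameters $\theta_k$ with small gap $G(\theta_k)$.

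## 3 Algorithm Statement

This section describes FedGen+ and then states its guarantees.

### 3.1 The FedGen+ algorithm

The inputs are $L$, $\sigma$, a confidence level $\delta\in(0,1)$, an arbitrary $\theta_0$, and a guess $\hat\omega\in(0,1]$ of $\omega$. Any guess is allowed, including $\hat\omega=1$.

The algorithm runs in epochs $s=1,2,\dots$, and epoch $s$ lasts $2^{s+5}$ iterations. Put

$$n_s\triangleq M2^s,\qquad \ell_s\triangleq\log(16s^2/\delta),\qquad b_s\triangleq\sqrt{\ell_s/n_s},\qquad h_s\triangleq2^{-s/8}.$$

An epoch is *active* if $n_s\ge9\ell_s$ and $\log_2n_s\le2^s$. Only finitely many initial epochs are inactive, and nothing changes during them. We write $\vartheta_s$ for the parameter deployed at the end of epoch $s$, with $\vartheta_0=\theta_0$. Thus $\theta_k=\vartheta_s$ for the last epoch $s$ completed by iteration $k$.

Epoch $s$ uses two estimators.

- The *value estimate* $\hat\eta(\theta)$ is the average of $n_s$ new observations $Y$ at $\theta$.
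- The *robust mean* of $n_s$ vectors splits them into $\lceil8\ell_s\rceil$ equal groups, discarding the remainder. It returns the group average that needs the smallest ball around it to cover more than half of the group averages.

The Cloud distributes the required observations among the learners in a fixed order. The learners upload only sums of costs and gradients.

> **Algorithm 1: FedGen+, active epoch $s$**
>
> 1. *Learner-based search.* Compute the tournament winner $\psi_s$ and a spare point $\nu_s$.
> 2. *Cloud update.* Compute the Newton point $\varphi'_s$ of the contender $(\varphi_{s-1},m)$. If it exists and passes tests (2)–(4), set $\varphi_s\leftarrow\varphi'_s$ and $\chi_s\leftarrow\varphi'_s$. Otherwise *restart*: set $(\varphi_s,m)\leftarrow(\nu_s,s)$ and $\chi_s\leftarrow\psi_s$.
> 3. *Certified fusion.* If $\hat\Delta_s>\rho_s$, set $\vartheta_s\leftarrow\chi_s$. Otherwise set $\vartheta_s\leftarrow\vartheta_{s-1}$. Broadcast $\vartheta_s$.

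#### 3.1.1 Learner-based search

The routine $\mathsf{Search}(t)$ draws $x_0\sim\mu$ and sets $\tau=\min\{\lfloor\sqrt t\rfloor,2^s\}$. It iterates

$$x_{i+1}=x_i-\tau^{-1/2}\bar Z_i,$$

where $\bar Z_i$ averages $\lfloor t/\tau\rfloor$ observed gradients at $x_i$, and returns $x_\tau$.

The tournament is a complete binary tree with depths $j=0,\dots,\lfloor\log_2n_s\rfloor$. Its budgets are

$$t_j\triangleq\Big\lceil\frac{n_s2^{-j}}{(1+|j-\hat\jmath|)^2}\Big\rceil,\qquad \hat\jmath\triangleq\lceil\log_2(4\ell_s/\hat\omega)\rceil .$$

A node at depth $j$ has at most three candidates: the output of its own call of $\mathsf{Search}(t_j)$ and the outputs of its children. It averages $t_j$ new cost observations at each candidate and outputs one with the smallest average. The output of the root is $\psi_s$. A separate call of $\mathsf{Search}(n_s)$ gives $\nu_s$.

#### 3.1.2 Cloud update

The contender consists of a point $\varphi_{s-1}$ and the epoch $m$ of the latest restart. Let $g_s$ be the robust mean of $n_s$ observed gradients at $\varphi_{s-1}$. For each coordinate vector $e_a$, let $g_{s,a}$ average $\lfloor n_s/d\rfloor$ observed gradients at $\varphi_{s-1}+h_se_a$. Let $H_s$ be the matrix with columns $(g_{s,a}-g_s)/h_s$. The Newton point is

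$$\varphi'_s\triangleq\varphi_{s-1}-H_s^{-1}g_s .$$

It does not exist if there is no contender yet, if $n_s<d$, or if $H_s$ is singular.

Let $U_1,U_2,\dots$ be independent and uniform on the unit ball, and put $w_s=b_mU_s$. The tests are

$$\|\varphi'_s-\varphi_{s-1}\|\le b_s/b_m,\tag{2}$$

$$\hat\eta(\varphi'_s)\le\hat\eta(\psi_s)+3b_s,\tag{3}$$

$$\hat\eta(\varphi'_s+w_s)\ge\hat\eta(\varphi'_s)+b_m\|w_s\|^2-3b_s .\tag{4}$$

They check fast convergence, global optimality and quadratic growth, respectively. The estimate $\hat\eta(\varphi_s')$ is shared by (3) and (4).

#### 3.1.3 Certified fusion

Let $D=\vartheta_{s-1}-\chi_s$ and

$$\rho_s\triangleq b_s\min\{2,\ 26(\sigma\|D\|+L\|D\|^2)\}.$$

The Cloud estimates the improvement $\Delta_s\triangleq\eta(\vartheta_{s-1})-\eta(\chi_s)$ in one of two ways.

- If $\rho_s=2b_s$, it takes $\hat\Delta_s=\hat\eta(\vartheta_{s-1})-\hat\eta(\chi_s)$.
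- Otherwise $\hat\Delta_s$ is the robust mean of $n_s$ numbers $\langle Z,D\rangle$. Each $Z$ is observed at $\chi_s+VD$, with a new $V$ uniform on $[0,1]$.

The second estimator can certify improvements of order $b_s^2$ between nearby policies, which the first cannot detect.

### 3.2 Performance guarantees

All learners deploy the same $\theta_k$, so consensus is exact. The first theorem concerns finite time and needs no Hessian.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.3 hold. Fix $\alpha,R>0$ with $\omega=\omega(\alpha,R)>0$. Let $\Lambda=2+|\log_2(\omega/\hat\omega)|$, and for each $k$ let*

$$\ell=\log\frac{\log k}{\delta},\qquad u=\frac{\omega n}{\Lambda^2\ell},\qquad v=\min\{\sqrt u,k\}.$$

*With probability at least $1-\delta$, both of the following hold.*

*(T1, Monotone improvement). Whenever $\theta_k\ne\theta_{k-1}$, we have $\eta(\theta_k)<\eta(\theta_{k-1})$.*

*(T2, Finite-time gap). For all $k\ge C\log(2M)$ with $v\ge C\max\{1,L^4/\alpha^2,\sigma^2/R^2\}$,*

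$$G(\theta_k)\le C\Lambda\Big(\frac1{\sqrt\omega}+\log^2\ell\Big)\sqrt{\frac\ell n}+\frac{CL}{\alpha}\Big(\sigma^2u^{-3/4}+e^{-\alpha\sqrt v/C}\Big).\qquad∎$$

The next theorem is the main result.

**Theorem 3.2** *(Optimality gap). Suppose Assumptions 2.1–2.3 hold.*

*(T3, Exact optimality). Almost surely, $\theta_k$ converges to a global minimizer $\theta_\infty$, and*

$$\eta(\theta_k)-\eta_*=O\Big(\frac{\log\log n}{n}\Big).$$

*(T4, Leading constant). Suppose also that $\nabla\eta$ is differentiable at every global minimizer. Then, almost surely, either $G(\theta_k)=0$ for all large $k$, or $\theta_\infty\in\Theta_*$ and*

$$\limsup_{k\to\infty}\frac{n\,G(\theta_k)}{\log\log n}\le\frac{C\sigma^2}{\lambda_{\min}(\nabla^2\eta(\theta_\infty))}.\qquad∎$$

The lower bounds apply to every randomized algorithm, including centralized ones, that computes $\theta_k$ from its first $n=Mk$ adaptively chosen observations.

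**Theorem 3.3** *(Lower bounds). Fix such an algorithm. Each instance below has $d=1$, satisfies Assumptions 2.1–2.3, and has a $C^\infty$ cost with a unique global minimizer $\theta_*$.*

*(T5, Finite time). For every integer $N\ge2$, every $k\ge1$ and every $\delta\in(0,1/4)$, there is an instance with $L,\sigma\le C$ and $\omega=\omega(1/4,1)=1/N$ on which, with probability at least $\delta$,*

$$G(\theta_k)\ge\frac1{16}\min\Big\{1,\sqrt{\frac{\log(1/(4\delta))}{\omega n}}\Big\}.$$

*(T6, Almost-sure rate). For all $\lambda,\sigma>0$, there is an instance with $\eta''(\theta_*)=\lambda$ on which, almost surely,*

$$\limsup_{k\to\infty}\frac{n\,G(\theta_k)}{\log\log n}\ge\frac{\sigma^2}{C\lambda}.\qquad∎$$

### 3.3 Discussion

*(Sharpness).* The bounds (T4) and (T6) agree up to a universal constant. Asymptotically, the search for the right basin thus costs only a constant factor, independent of $\omega$ and $d$. The time at which this regime begins depends on the instance, and (T5) shows that such dependence is unavoidable.

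The second term of (T2) is of lower order as $k\to\infty$, and the first matches (T5) up to logarithms. The match is up to a constant when $\hat\omega\asymp\omega$, $\delta\le\min\{1/8,1/\log k\}$ and $\log^4\ell\le1/\omega$. Both lower bounds concern the class defined by the assumptions, rather than a particular robot model.

*(The number of learners).* The guarantee in [1] needs about $1/\omega$ learners and is governed by the learner with the least data. Theorem 3.2 holds for any number of learners, and its rate depends on their total sample size.

*(Why the algorithm must change).* On the instances used for (T5), gradients are exact near every initial point, and FedGen never leaves the wells in which its learners start. With probability $(1-\omega)^{|\mathcal V|}$, its gap stays bounded away from zero forever. So (T3) is false for FedGen itself.

## 4 Proofs

We use two elementary facts throughout. For a global minimizer $\theta_*$, smoothness gives

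$$G(\theta)\le\tfrac L2\|\theta-\theta_*\|^2.\tag{5}$$

If $\theta_*$ is $(\alpha,r)$-stable, integrating (1) along a segment gives

$$G(\theta)\ge\tfrac\alpha2\|\theta-\theta_*\|^2\quad\text{for }\|\theta-\theta_*\|\le r.\tag{6}$$

In particular, $\alpha\le L$ and $r^2\le2/\alpha$.

We also use the conditional Borel–Cantelli lemma [22, Theorem 4.3.4]. It states that, for a filtration $(\mathcal F_s)$ and events $B_s\in\mathcal F_{s+1}$, almost surely $B_s$ occurs infinitely often if and only if $\sum_sP(B_s\mid\mathcal F_s)=\infty$.

### 4.1 Proof of Theorem 3.1

We first check the schedule and the estimators, and then analyze the tournament.

#### 4.1.1 Preliminary results

**Lemma 4.1.** *An active epoch can be executed in $2^{s+5}$ iterations.*

**Proof:** Since $\sum_{i\in\mathbb Z}(1+|i|)^{-2}<3$, we have $\sum_j2^jt_j\le5n_s$. A node uses at most $4t_j$ observations, so the tournament uses at most $20n_s$. The spare search, Newton point, tests and fusion use at most $n_s$, $2n_s$, $3n_s$ and $2n_s$.

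Divide the work into stages whose query points are known when the stage begins. The searches run concurrently in at most $2^s$ stages. The tree evaluations need at most $2^s+1$ stages, and the remaining steps need three. A stage with $W$ observations takes $\lceil W/M\rceil$ iterations. The total is at most $28\cdot2^s+2\cdot2^s+4\le2^{s+5}$. ∎

Let $A_s$ be the event that the estimates computed in epoch $s$ satisfy

$$|\hat\eta-\eta|\le b_s,\qquad\|g_s-\nabla\eta(\varphi_{s-1})\|\le26\sigma b_s,\qquad|\hat\Delta_s-\Delta_s|\le\rho_s .$$

This event does not involve the averages taken inside the tournament.

**Lemma 4.2.** *We have $P(A_s^c)\le6e^{-\ell_s}$. Almost surely, for all large $s$, the event $A_s$ holds and*

$$\max_a\|g_{s,a}-\nabla\eta(\varphi_{s-1}+h_se_a)\|\le h_s^2.\tag{7}$$

**Proof:** For each estimate, condition on the preceding stages. By Hoeffding's inequality, a value estimate fails with probability at most $2e^{-2\ell_s}\le e^{-\ell_s}$.

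Consider the robust mean of independent vectors with a common mean and total variance at most $\beta^2$ each. Every group has at least $n_s/(18\ell_s)$ members. By Chebyshev's inequality, its average is within $q=2\sqrt{18}\,\beta b_s$ of the mean with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages have this property with probability at least $1-e^{-\ell_s}$. In that case the selected ball has radius at most $2q$ and contains one of them. The error is then at most $3q\le26\beta b_s$.

For $g_s$, take $\beta=\sigma$. In the fusion step,

$$\mathbb E\langle Z,D\rangle=\int_0^1\langle\nabla\eta(\chi_s+yD),D\rangle\,dy=\Delta_s .$$

Conditioning on $V$ bounds the variance by $\sigma^2\|D\|^2+L^2\|D\|^4$, so we may take $\beta=\sigma\|D\|+L\|D\|^2$. At most six estimates are involved, which proves the first claim.

For $n_s\ge d$, Chebyshev's inequality bounds the probability that (7) fails by $d\sigma^2/(\lfloor n_s/d\rfloor h_s^4)=O(2^{-s/2})$. The Borel–Cantelli lemma gives the second claim. ∎

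The next lemma is a stopped-process estimate of the kind used in [2].

**Lemma 4.3.** *Let $\theta_*$ be $(\alpha,r)$-stable. Suppose $\mathsf{Search}(t)$ starts in $\mathcal B(\theta_*,r/2)$ and $\tau\ge\max\{L^4/\alpha^2,8\sigma^2/r^2\}$. Then, with probability at least $1/2$,*

$$\|x_\tau-\theta_*\|^2\le\frac4\alpha\big(e^{-\alpha\sqrt\tau}+4\sigma^2t^{-3/4}\big).$$

**Proof:** Write $\gamma=\tau^{-1/2}\le\alpha/L^2$ and $B=\lfloor t/\tau\rfloor$. Then $B\ge\tau$ and $\gamma/B\le2t^{-3/4}$. Let $Q_i=\|x_i-\theta_*\|^2$, and let $T$ be the first $i$ with $Q_i>r^2$. On $\{T>i\}$,

$$\mathbb E[Q_{i+1}\mid x_0,\dots,x_i]\le(1-2\gamma\alpha+\gamma^2L^2)Q_i+\frac{\gamma^2\sigma^2}B\le(1-\gamma\alpha)Q_i+\frac{\gamma^2\sigma^2}B .$$

Hence $\mathbb EQ_{\tau\wedge T}\le r^2/4+\sigma^2/B\le3r^2/8$, and $P(T\le\tau)\le3/8$. The same recursion gives

$$\mathbb E[Q_\tau\mathbf 1_{T>\tau}]\le\frac{r^2}4e^{-\alpha\sqrt\tau}+\frac{\gamma\sigma^2}{\alpha B}\le\frac1{2\alpha}\big(e^{-\alpha\sqrt\tau}+4\sigma^2t^{-3/4}\big).$$

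By Markov's inequality, $Q_\tau\mathbf 1_{T>\tau}$ exceeds eight times this bound with probability at most $1/8$. ∎

The following lemma avoids a union bound over the nodes of the tree.

**Lemma 4.4.** *Suppose each search at depth $j_*$ returns a point with $G\le y$ with probability at least $p$. Put $\varepsilon_i=\sqrt{(p2^i+i+3)/t_{j_*-i}}$. Then*

$$P\Big(G(\psi_s)>y+\sum_{i=0}^{j_*}\varepsilon_i\Big)\le\exp(-p2^{j_*-1}).$$

**Proof:** Define $y_{-1}=y$ and $y_i=y_{i-1}+\varepsilon_i$. Define also $a_{-1}=p/2$ and $a_i=2a_{i-1}(1-2^{-i-2})$, so that $p2^{i-1}\le a_i\le p2^i$. We show by induction that each node at depth $j_*-i$ outputs a point with $G>y_i$ with probability at most $e^{-a_i}$.

Put $a=2a_{i-1}\le p2^i$. The probability that the node has no candidate with $G\le y_{i-1}$ is at most $e^{-a}$. For $i=0$, this follows from $1-p\le e^{-p}$. For $i>0$, it follows from the induction hypothesis, because the two subtrees use independent randomness and a deterministic assignment to learners.

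Now condition on the candidates. Apply Hoeffding's inequality to the difference between the average of the best candidate and that of each competitor. The selected point is more than $\varepsilon_i$ worse than the best candidate with probability at most

$$2\exp(-t_{j_*-i}\varepsilon_i^2)\le2^{-i-2}e^{-a}.$$

The node therefore fails with probability at most

$$e^{-a}+(1-e^{-a})2^{-i-2}e^{-a}\le e^{-a}(1+a2^{-i-2})\le e^{-a_i}.$$

Taking $i=j_*$ proves the lemma. ∎

**Lemma 4.5.** *In the setting of Theorem 3.1, put $u_s=\omega n_s/(8\Lambda^2\ell_s)$ and $v_s=\min\{\lfloor\sqrt{u_s}\rfloor,2^s\}$. Suppose epoch $s$ is active and $v_s\ge\max\{1,L^4/\alpha^2,8\sigma^2/R^2\}$. Then, with probability at least $1-e^{-\ell_s}$,*

$$G(\psi_s)\le C\Lambda\big(\omega^{-1/2}+\log^2\ell_s\big)b_s+\frac{2L}\alpha\big(e^{-\alpha\sqrt{v_s}}+4\sigma^2u_s^{-3/4}\big).\tag{8}$$

**Proof:** Take $j_*=\lceil\log_2(4\ell_s/\omega)\rceil$ and $p=\omega/2$. Then $2\ell_s\le p2^{j_*}<4\ell_s$. Since $u_s\ge1$, we have $2^{j_*}\le n_s$, so this depth exists. Moreover $1+|j_*-\hat\jmath|\le\Lambda$, which gives

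$$t_{j_*-i}\ge\frac{n_s2^{i-j_*}}{\Lambda^2(1+i)^2},\qquad\text{and in particular }t_{j_*}\ge u_s .$$

By Lemma 4.3 and (5), Lemma 4.4 applies with $y$ equal to the last term of (8). Furthermore,

$$\sum_{i=0}^{j_*}\varepsilon_i\le\Lambda b_s\sum_{i=0}^{j_*}(1+i)\Big(2+\sqrt{8(i+3)2^{-i}/\omega}\Big)\le C\Lambda b_s\big((j_*+1)^2+\omega^{-1/2}\big).$$

Finally, $(j_*+1)^2\le C(\log^2\ell_s+\omega^{-1/2})$. ∎

#### 4.1.2 Proof of (T1) and (T2)

Consider the event that every $A_s$ holds, and that (8) holds in every epoch covered by Lemma 4.5. Its complement has probability at most $\sum_s7\delta/(16s^2)<\delta$.

On $A_s$, acceptance of $\chi_s$ implies $\Delta_s\ge\hat\Delta_s-\rho_s>0$. This proves (T1).

On $A_s$, rejection implies $\Delta_s\le2\rho_s$. Thus, whether or not $\chi_s$ is accepted,

$$G(\vartheta_s)\le G(\chi_s)+b_s\min\big\{4,\ 52\big(\sigma\|\vartheta_s-\chi_s\|+L\|\vartheta_s-\chi_s\|^2\big)\big\}.\tag{9}$$

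Either $\chi_s=\psi_s$, or $\chi_s$ passed (3). In both cases $G(\chi_s)\le G(\psi_s)+5b_s$, and so $G(\vartheta_s)\le G(\psi_s)+9b_s$.

Epoch $s$ ends at iteration $2^{s+6}-64$. For $k\ge64$, the last completed epoch therefore satisfies

$$k/128<2^s\le k/32,\qquad n_s\ge n/128,\qquad\ell_s\le5\ell.\tag{10}$$

Under the conditions of (T2), these inequalities give $u_s\ge u/5120$ and $v_s\ge v/150$. They also give $n_s\ge9\ell_s$ and $2^s\ge\log_2M+s$, so the epoch is active and Lemma 4.5 applies. Substituting (10) into (8) proves (T2). ∎

### 4.2 Proof of Theorem 3.2

The proof has four parts. We analyze the Newton step, show that restarts cease, identify the limit of the last contender, and transfer its rate to the deployed policy. We work on the almost-sure event of Lemma 4.2.

Note that $b_s/b_{s-1}\to2^{-1/2}$ from above. For all large $s$, therefore,

$$2^{-1/2}b_{s-1}\le b_s\le2^{-1/3}b_{s-1}.\tag{11}$$

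Also $2^{s/3}b_s\to0$ and $2^{-2s/3}=o(b_s)$.

*Part (i): The Newton step.* Let $\theta_*\in\Theta_*$ and $H=\nabla^2\eta(\theta_*)$. Write $\xi_s=g_s-\nabla\eta(\varphi_{s-1})$, so that $\|\xi_s\|\le26\sigma b_s$ for large $s$.

We claim that there is a sequence $\epsilon_s\to0$ with the following property. For every large $s$ with $\|\varphi_{s-1}-\theta_*\|\le2^{-(s-1)/3}$, the Newton point exists and

$$\|\varphi'_s-\theta_*+H^{-1}\xi_s\|\le\epsilon_s\big(\|\varphi_{s-1}-\theta_*\|+b_s\big).\tag{12}$$

Put $y=\varphi_{s-1}-\theta_*$. Both $\|y\|$ and $b_s$ are $o(h_s)$, and $\nabla\eta(\theta_*+z)=Hz+o(\|z\|)$ as $z\to0$. With (7), this gives $g_{s,a}-g_s=h_sHe_a+o(h_s)$, uniformly over the permitted $y$. Hence $H_s=H+o(1)$ is invertible for large $s$. The claim follows from

$$\varphi'_s-\theta_*=y-H_s^{-1}\big(Hy+o(\|y\|)+\xi_s\big).$$

*Part (ii): There are finitely many restarts.* Let $\theta_*,\alpha,r$ be as in Assumption 2.2, and put $p_0=\mu(\mathcal B(\theta_*,r/2))/2>0$. For $t=n_s$ we have $\tau\ge\lfloor2^{s/2}\rfloor$, so the bound in Lemma 4.3 is $O(2^{-3s/4})$. Hence the event

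$$K_s\triangleq\{\|\nu_s-\theta_*\|\le2^{-s/3}\}$$

has probability at least $p_0$ for all large $s$.

Let $F_s$ be the event of a restart in epoch $s$. Let $\mathcal F_s$ be generated by all randomness through epoch $s$, except that of the spare search of epoch $s$. Then $F_s\in\mathcal F_s$, while $K_s\in\mathcal F_{s+1}$ is independent of $\mathcal F_s$. For large $s$,

$$P(F_s\cap K_s\mid\mathcal F_s)\ge p_0\mathbf 1_{F_s}.$$

By the conditional Borel–Cantelli lemma, on almost every path with infinitely many restarts, $F_m\cap K_m$ occurs for arbitrarily large $m$. We derive a contradiction by showing that, for large enough such $m$, no later restart occurs.

Put $c_s=2^{-m/3}b_s/b_m$ for $s\ge m$. By (11), $c_s\le2^{-s/3}$ and $c_{s-1}\le\sqrt2\,c_s$. The ratio $b_s/c_s=2^{m/3}b_m$ does not depend on $s$ and tends to zero with $m$.

We prove by induction that the contender survives and satisfies $\|\varphi_s-\theta_*\|\le c_s$. For $s=m$, this is $K_m$. If it holds at $s-1$, then (12) gives, for large $m$,

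$$\|\varphi'_s-\theta_*\|\le\sqrt2\,\epsilon_sc_s+\big(\epsilon_s+26\sigma\|H^{-1}\|\big)b_s\le c_s .$$

It remains to check the tests. We may assume that $m\ge4$ and $b_m\le\alpha/4$, and that $b_m+c_s\le r$ and $Lc_s^2\le b_s$ for all $s\ge m$.

- Test (2) passes because $\|\varphi'_s-\varphi_{s-1}\|\le(1+\sqrt2)c_s\le b_s/b_m$.
- By (5), $G(\varphi'_s)\le b_s$. Hence $\hat\eta(\varphi'_s)\le\eta_*+2b_s\le\hat\eta(\psi_s)+3b_s$, and test (3) passes.
- By (5), (6) and the inequality $\|y+w\|^2\ge\frac12\|w\|^2-\|y\|^2$,
$$\eta(\varphi'_s+w_s)-\eta(\varphi'_s)\ge\tfrac\alpha4\|w_s\|^2-Lc_s^2\ge b_m\|w_s\|^2-b_s .$$
The two value estimates lose at most $2b_s$ more, so test (4) passes.

This completes the induction.

*Part (iii): The limit of the last contender.* Let $m$ now be the epoch of the last restart. This contender need not lie near the minimizer used in Part (ii). We use only that it passes all tests, so that $\chi_s=\varphi_s=\varphi'_s$ for $s>m$.

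By (2) and (11), the sequence $\varphi_s$ converges to some $\varphi_\infty$, and

$$\|\varphi_s-\varphi_\infty\|\le\sum_{s'>s}b_{s'}/b_m=O(b_s).\tag{13}$$

Assumption 2.2 gives $\omega(\alpha,r)>0$. Lemma 4.5 and the Borel–Cantelli lemma then show that $G(\psi_s)\to0$ almost surely. Test (3) gives $G(\varphi_s)\le G(\psi_s)+5b_s$ for large $s$, so $\varphi_\infty$ is a global minimizer. Now (5) and (13) yield

$$G(\varphi_s)=O(b_s^2).\tag{14}$$

Thus the coarse value test is needed only to identify the limit, and the rate comes from the observed step lengths.

Almost surely, every tail of $(U_s)$ is dense in the unit ball. Given $\|w\|\le b_m$, pass to the limit in (4) along a subsequence with $w_s\to w$. We obtain

$$G(\varphi_\infty+w)\ge b_m\|w\|^2\qquad\text{for }\|w\|\le b_m.\tag{15}$$

*Part (iv): The deployed policy.* Suppose first that only finitely many proposals are accepted. Then $\vartheta_s$ is eventually constant, and (9) gives $G(\vartheta_s)\le G(\varphi_s)+4b_s\to0$. Its gap is therefore eventually zero, and both (T3) and (T4) hold.

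Suppose instead that infinitely many are accepted. For large $s$, we have $\vartheta_s=\varphi_{s'}$, where $s'$ is the latest epoch of acceptance and $s'\to\infty$. Hence $\theta_k\to\theta_\infty=\varphi_\infty$.

Let $\lambda>0$ be any number such that $G(\theta)\ge\frac\lambda4\|\theta-\theta_\infty\|^2$ near $\theta_\infty$. For large $s$, we have $L\|\vartheta_s-\varphi_s\|\le\sigma$ and

$$\|\vartheta_s-\varphi_s\|\le\frac2{\sqrt\lambda}\Big(\sqrt{G(\vartheta_s)}+\sqrt{G(\varphi_s)}\Big).$$

Substituting into (9) gives

$$G(\vartheta_s)-G(\varphi_s)\le\frac{208\sigma b_s}{\sqrt\lambda}\Big(\sqrt{G(\vartheta_s)}+\sqrt{G(\varphi_s)}\Big),$$

and therefore

$$\sqrt{G(\vartheta_s)}\le\sqrt{G(\varphi_s)}+208\,\sigma b_s/\sqrt\lambda.\tag{16}$$

By (15), we may take $\lambda=4b_m$, and (14) then gives $G(\vartheta_s)=O(b_s^2)$. By (10),

$$b_s^2\le(256+o(1))\frac{\log\log n}{n}.\tag{17}$$

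This proves (T3).

Under the hypothesis of (T4), $H=\nabla^2\eta(\theta_\infty)$ exists, and (15) gives $H\succeq2b_mI$. So $\theta_\infty\in\Theta_*$, and (16) holds with $\lambda=\lambda_{\min}(H)$. By (13), Part (i) applies at $\theta_\infty$ for all large $s$ and gives $\varphi_s-\theta_\infty=-H^{-1}\xi_s+o(b_s)$. Taylor's formula yields

$$G(\varphi_s)=\tfrac12\xi_s^\top H^{-1}\xi_s+o(b_s^2)\le(338+o(1))\,\sigma^2b_s^2/\lambda .$$

Combining this with (16) and (17) proves (T4). ∎

### 4.3 Proof of Theorem 3.3

Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. In both constructions an observation is $(J(\theta),J'(\theta))$ for an independent copy of a random cost $J$.

**Proof of (T5):** Let $X_j$ be independent Bernoulli variables with means $p_j$, and put

$$J(\theta)=1-\frac12\sum_{j=1}^N\zeta(\theta-4j)\Big(1+X_j-\frac{(\theta-4j)^2}4\Big)\in[0,1].$$

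Let $\mu$ be uniform on $\bigcup_j[4j-\frac18,4j+\frac18]$. The wells $I_j=(4j-2,4j+2)$ are disjoint, so $L,\sigma\le C$.

The minimum of $\eta$ on $I_j$ is $(1-p_j)/2$, attained only at $4j$. For $|x|\le1$ we have $\eta(4j+x)=(1-p_j)/2+x^2/8$. If the largest $p_j$ is unique, the global minimizer is therefore $(1/4,1)$-stable. Since $r^2\le2/\alpha=8$, no other well contributes to $\omega$, and $\omega(1/4,1)=1/N$.

Set

$$\kappa=\min\Big\{\frac18,\ \frac14\sqrt{\frac{(N-1)\log(1/(4\delta))}{n}}\Big\}.$$

Let $P$ be the law of the run when $p_1=\frac12+\kappa$ and all other means are $\frac12$. Some well $I_j$ with $j\ne1$ receives at most $n/(N-1)$ queries in expectation under $P$. Let $P'$ be the law after this $p_j$ is raised to $\frac12+2\kappa$.

Only queries in $I_j$ distinguish the two instances, and each reveals at most one copy of $X_j$. The chain rule gives

$$\mathrm{KL}(P\|P')\le-\frac{n}{2(N-1)}\log(1-16\kappa^2)\le\frac{16\kappa^2n}{N-1}\le\log\frac1{4\delta}.$$

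The Bretagnolle–Huber inequality [23, Theorem 14.2] states that $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$. Take $A=\{\theta_k\in I_1\}$. Then one of the two probabilities is at least $\delta$, and on the corresponding event $G(\theta_k)\ge\kappa/2$. Since $N-1\ge N/2$, the claim follows. ∎

**Proof of (T6):** Put $\sigma_0=\sigma/\sup_x|(x\zeta(x))'|$, and choose $a>0$ with $2\lambda a^2+2\sigma_0a\le1/4$. For $z\in\mathbb R$, let $W\sim\mathcal N(z,1)$ and

$$J(\theta)=\frac12+\zeta(\theta/a)\Big(\frac\lambda2\theta^2-\sigma_0\theta\operatorname{sign}W-\frac14\Big).$$

The bracket lies in $[-\frac12,0]$ for $|\theta|\le2a$, so $J\in[0,1]$. The variance of $J'$ is at most $\sigma^2$. Let $\mu$ be uniform on $[-a,a]$.

Write $f(z)=\mathbb E\operatorname{sign}W$. Choose an open interval $I\ni0$ on which $|f|\le1/2$ and $\sigma_0|f|/\lambda<a$. For $z\in I$, the unique global minimizer is $\theta_*=\sigma_0f(z)/\lambda$. It satisfies $\eta''(\theta_*)=\lambda$ and

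$$G(\theta)\ge\min\big\{\tfrac14,\ \tfrac\lambda2(\theta-\theta_*)^2\big\}.$$

Obtain $\hat z_k$ by clipping $\lambda\theta_k/\sigma_0$ to $[-\frac12,\frac12]$ and applying $f^{-1}$. Since $f^{-1}$ is Lipschitz on this interval,

$$G(\theta_k)\ge\min\Big\{\frac14,\ \frac{\sigma^2}{C\lambda}(\hat z_k-z)^2\Big\}\qquad\text{for }z\in I.\tag{18}$$

Now draw $z\sim\mathcal N(0,1)$. Let $k_j=100^j$ and $N_j=Mk_j$. Let $\mathcal F_j$ be generated by the algorithm's randomness and the first $N_j$ copies of $W$. Then $\hat z_{k_j}$ is $\mathcal F_j$-measurable.

Put $z_j=\mathbb E[z\mid\mathcal F_j]$. The error $z-z_j$ is centered Gaussian with variance $1/(N_j+1)$. The increment $z_{j+1}-z_j$ is centered Gaussian, independent of $\mathcal F_j$, with variance

$$\frac1{N_j+1}-\frac1{N_{j+1}+1}\ge\frac1{2N_j}.$$

Let $r_j=\sqrt{\log j/(2N_j)}$. By the symmetry of the increment, for large $j$,

$$P\big(|z_{j+1}-\hat z_{k_j}|\ge r_j\mid\mathcal F_j\big)\ge P\big(\mathcal N(0,1)\ge\sqrt{\log j}\big)\ge1/j .$$

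By the conditional Borel–Cantelli lemma, this event almost surely occurs infinitely often. On the other hand, $P(|z-z_{j+1}|>r_j/2)\le2j^{-100/16}$ is summable. Hence $|\hat z_{k_j}-z|\ge r_j/2$ infinitely often. Since $\log\log N_j\sim\log j$,

$$\limsup_{k\to\infty}\frac{n(\hat z_k-z)^2}{\log\log n}\ge\frac18\quad\text{almost surely.}$$

By Fubini's theorem, this holds for almost every fixed $z$, and in particular for some $z\in I$. Inequality (18) completes the proof. ∎

## 5 Conclusion

One reachable regular global minimizer suffices for federated learners to close the optimality gap at the optimal almost-sure rate $\log\log n/n$. This rate is compatible with exact consensus, monotone improvement and a nearly minimax finite-time guarantee. The results are theoretical, and the constants have not been optimized. Two questions remain open: whether the fast rate extends to manifolds of minimizers, and what the exact cost of not knowing $\omega$ is.

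## References

[1] Z. Yuan, S. Xu and M. Zhu. Federated reinforcement learning for robot motion planning with zero-shot generalization. arXiv:2403.13245, 2024.

[2] P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

[3] S. Weissmann, S. Klein, W. Azizian and L. Döring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592, 2024.

[4] A. György and L. Kocsis. Efficient multi-start strategies for local search algorithms. *J. Artif. Intell. Res.* 41, 2011.

[5] B. Fehrman, B. Gess and A. Jentzen. Convergence rates for the stochastic gradient descent method for non-convex objective functions. *J. Mach. Learn. Res.* 21, 2020.

[6] J. Dippon and V. Fabian. Stochastic approximation of global minimum points. *J. Statist. Plann. Inference* 41, 1994.

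[7] J. Dippon. Globally convergent stochastic optimization with optimal asymptotic distribution. *J. Appl. Probab.* 35, 1998.

[8] Z. Zhou and J. C. Spall. Blind random search with noisy measurements: almost sure convergence and convergence rates. arXiv:2610.33302, 2026.

[9] E. Huynh and B. Engquist. Convergence of a randomized Newton method in nonconvex optimization. arXiv:2609.10465, 2026.

[10] M. Aziz, J. Anderton, E. Kaufmann and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. arXiv:1803.04665, 2018.

[11] X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

[12] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

[13] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7, 2006.

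[14] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. *J. Mach. Learn. Res.* 18, 2018.

[15] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17, 2016.

[16] D. Ruppert. A Newton–Raphson version of the multivariate Robbins–Monro procedure. *Ann. Statist.* 13, 1985.

[17] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.

[18] P. Thomas, G. Theocharous and M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.

[19] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *J. Mach. Learn. Res.* 5, 2004.

[20] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 1964.

[21] J. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. *COLT*, 2024. arXiv:2402.08794.

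[22] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[23] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
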